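# The non-backtracking spectrum and its localization do not determine the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse of the largest non-backtracking eigenvalue $\mu_M$ is the standard estimate of the bond percolation threshold of a network. Its failures have been traced to eigenvector localization, and remedies based on the rest of the spectrum have been proposed. Here we determine how far this approach can go on regular, locally tree-like networks. For every degree $d\ge3$ we construct growing families of connected $d$-regular networks, with diverging girth and logarithmic diameter. The members of a family have exactly the same non-backtracking spectrum and, in suitable eigenbases, the same eigenvector components up to order. In the limit of large size, their thresholds take every value in $[1/\mu_M,1]$. More generally, the relative size of the largest cluster can converge to the message-passing prediction times any nondecreasing function with values in $[0,1]$, away from the jumps of that function. We prove a lower bound on cluster growth which shows that no other limit is possible for regular networks of diverging girth. The threshold also remains undetermined in variants whose centrality is localized on cliques or overlapping hubs and, at fixed girth, among expanders.

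## Introduction

In bond percolation each edge of a network is kept (open) independently with probability $p$. Message-passing theory places the birth of a giant cluster at $p=1/\mu_M$, where $\mu_M$ is the largest eigenvalue of the non-backtracking (NB) matrix [1,2]. This estimate can be far too small, and Radicchi related its errors to localization of the principal eigenvector [3]. Pastor-Satorras and Castellano [4] identified dense cores and overlapping hubs as the subgraphs responsible in real networks. They found that $1/\mu_M$ then marks the formation of a small cluster, while the giant cluster appears at a second transition. They left the prediction of that transition as an open problem.

Later work refined the description of localization [5,6]. Martin, Rogers and Zanetti [7] proposed to predict the threshold from the largest real NB eigenvalue whose eigenvector is delocalized, and obtained good results on core–periphery and empirical networks. Hiraoka [8] has argued instead that message passing detects cycles rather than giant clusters. On the rigorous side, the spectrum does fix the threshold of convergent dense networks [9] and of regular expanders with diverging girth [10,11]. It is therefore natural to ask whether the whole NB spectrum, together with the localization of all the eigenvectors, suffices in general.

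We show that it does not. For the spectra that we construct, we also find exactly which percolation curves are possible. The obstruction applies to every rule built on these data.

Consider a simple undirected network with $N$ nodes, $E$ edges, adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$. The NB matrix is indexed by directed edges, $B_{j\to i,\,m\to l}=\delta_{jl}(1-\delta_{im})$. The Ihara–Bass formula [12] states that

$$\det(\mu-\mathbf B)=(\mu^2-1)^{E-N}\det(\mu-\mathbf M),\qquad \mathbf M=\begin{pmatrix}\mathbf A&\mathbf I-\mathbf D\\ \mathbf I&\mathbf 0\end{pmatrix}.\tag{1}$$

The non-backtracking centrality (NBC) $x_i$ is given by the first $N$ components of the principal eigenvector of $\mathbf M$ [13]. Localization of a vector is measured by the inverse participation ratio $Y_4=\sum_i|x_i|^4/(\sum_i|x_i|^2)^2$.

We write $S_p$ for the size of the largest open cluster and $\langle\cdot\rangle$ for the average over percolation. As in Refs. [3,4,7], the threshold of a finite network is located at the maximum of the susceptibility

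$$\chi_2(p)=\frac{\langle S_p^2\rangle-\langle S_p\rangle^2}{\langle S_p\rangle}.\tag{2}$$

Throughout, $d\ge3$ is fixed and $b=d-1$. A connected $d$-regular network has $\mu_M=b$ and constant NBC. Message passing predicts $S_p/N\simeq\theta(p)$, where

$$\theta=1-(1-p\rho)^d,\qquad \rho=1-(1-p\rho)^b,\tag{3}$$

and $\rho=\rho(p)$ is the largest solution in $[0,1]$. These are the probabilities that the root lies in an infinite cluster of the $d$-regular tree and of the $b$-ary tree, respectively. The function $\theta$ is continuous, and is positive exactly for $p>1/b$.

## Results

### Networks with the same spectrum and the same localization

Take two networks on the same nodes and with the same degree matrix. We call them *twins* if there is a permutation $\pi$ of the nodes with the following two properties.

**(T1)** The matrices $\mathbf M$ and $\mathbf M'$ have the same Jordan form. They have Jordan bases in which each vector for $\mathbf M'$ either equals the corresponding vector for $\mathbf M$ or is obtained from it by relabeling the nodes with $\pi$.

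**(T2)** For every polynomial $F$ in two noncommuting variables and every node $i$,
$$F(\mathbf A,\mathbf D)_{ii}=F(\mathbf A',\mathbf D)_{\pi(i)\pi(i)}.$$

By (T1) and Eq. (1), twins have the same NB spectrum. Corresponding eigenvectors have the same $Y_4$, and indeed the same list of components.

Property (T2) does not depend on a choice of basis, which matters for degenerate eigenvalues. It implies that the diagonals of all spectral projectors of $\mathbf M$ agree node by node under $\pi$. The same holds for the numbers of NB walks of each length from a node to itself, because NB walks are counted by polynomials in $\mathbf A$ and $\mathbf D$.

### Percolation curves compatible with one spectrum

**Theorem 1.** *For every $d\ge3$ there are families $\mathcal F_n$ of connected $d$-regular networks on $N=N_n\to\infty$ nodes with the following properties.*

*(a) Every member of $\mathcal F_n$ has girth at least $n$ and diameter $O(\ln N)$. Any two members are twins. Outside a fixed set of at most $\ln N$ nodes, the number of NB walks of any given length between any two given nodes is the same in all members.*

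*(b) For every nondecreasing $\phi:[0,1]\to[0,1]$ there are $G_n\in\mathcal F_n$ such that*
$$S_p/N\to\phi(p)\,\theta(p)\tag{4}$$
*in probability, at every $p<1$ where $\phi$ is continuous.*

*(c) For every $\tau\in[1/b,1]$ there are $G_n\in\mathcal F_n$ such that, in probability, $S_p/N\to0$ for $p<\tau$ and $S_p/N\to\theta(p)$ for $p>\tau$. Moreover, all global maximizers of $\chi_2$ converge to $\tau$.*

The families do not depend on $\phi$ or $\tau$. One sequence of spectra is thus shared by networks on which message passing is asymptotically exact and by networks with no giant cluster at any $p<1$. Step functions $\phi$ give any number of transitions at prescribed positions in $(1/b,1)$. For $\tau\in(1/b,1)$, the choice $\phi(p)=\max(p-\tau,0)^\beta$ gives a continuous transition with any exponent $\beta>0$.

None of the warning signs discussed in Ref. [4] is present. The networks are large, locally tree-like and small-world. Their NBC is uniform, and the formula of Ref. [4] for $\mu_M$ is exact on them.

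Applying part (c) with $\tau=1/b$ and $\tau=1$ bounds the accuracy of any spectral rule. An estimate of the threshold that takes equal values on twins is wrong by a factor of at least $\sqrt{\mu_M}-o(1)$ on some member of $\mathcal F_n$. The guess $\mu_M^{-1/2}$ is already within a factor $\sqrt{\mu_M}$ of every point of $[1/\mu_M,1]$. In the worst case, therefore, the remaining eigenvalues and the localization data add nothing to $\mu_M$.

The construction joins large expanders, called *modules*, by two-terminal subgraphs, called *cables* (Methods M1 and M2). A cable is a bounded-degree version of two overlapping hubs: its ends fan out into $w$ parallel strands. The strands communicate through side structures, except along a gap of length $\ell$. The cable conducts when $p>1/b$ and $wp^\ell$ is sufficiently large, and it blocks when $wp^\ell$ is small.

Vectors that are equal on all strands do not detect the gap. Vectors that sum to zero across the strands do detect it, but they are confined to the cable. Cables with very different thresholds can therefore be exchanged without changing the spectral data (Method M3).

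Exchanging subgraphs with the same response at their terminals is a known source of cospectral graphs. The closest formulation is that of Kurasov and Muller [14], who also separate confined from extended eigenfunctions; see Ref. [15] for an earlier switching method. What we add are regular cables of large girth with a freely adjustable threshold, and an arrangement that preserves the spectral data at every node.

### A lower bound on the growth of the largest cluster

The curves in Eq. (4) are the only possible ones. This follows from an inequality that requires no expansion.

**Theorem 2.** *Let $d\ge3$, $1/b<p<q\le1$ and $\varepsilon>0$. There is $g$ such that every $d$-regular network of girth at least $g$ satisfies*
$$\frac{\langle S_q\rangle}{\theta(q)}\ \ge\ \frac{\langle S_p\rangle}{\theta(p)}-\varepsilon N.\tag{5}$$
*Consequently, every pointwise limit of $\langle S_p\rangle/N$ along $d$-regular networks of diverging girth equals $\phi(p)\theta(p)$ for some nondecreasing $\phi:[0,1]\to[0,1]$.*

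In particular, if message passing is asymptotically exact on such networks at one supercritical value of $p$, it is exact at all larger values.

Theorem 2 applies to every connected network whose matrix $\mathbf M$ has the spectrum of $\mathcal F_n$. Indeed, writing $k_i$ for the degrees, we have $\operatorname{tr}\mathbf M^2=2N-2E$ and $\det\mathbf M=\prod_i(k_i-1)$. The nonnegative numbers $k_i-1$ thus have arithmetic and geometric mean $b$, so the network is $d$-regular. Its girth is the least $m\ge1$ with $\operatorname{tr}\mathbf B^m>0$, which the spectrum also fixes. Theorems 1 and 2 therefore identify all limiting percolation curves compatible with these spectra, apart from their values at jumps.

### Networks with localized centrality

The second transition of Ref. [4] occurs when a small subgraph controls $\mu_M$. The same indeterminacy holds in that situation.

**Theorem 3.** *Let $Z$ be a fixed connected network with minimum degree at least two and $\mu_M(Z)>b$, such as a large enough clique or set of overlapping hubs. There are families of connected twins, with all degrees equal to $d$ outside $O(\ln N)$ copies of $Z$, for which parts (b) and (c) of Theorem 1 hold. All members of a family have the same $\mu_M\ge\mu_M(Z)$ and the same NBC. The copies of $Z$ carry a fraction of $\sum_ix_i^2$ that is bounded away from zero, so $Y_4\ge c/\ln N$ for a constant $c>0$.*

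Even when the localizing subgraphs, the NBC and the entire spectrum are known, the giant cluster can appear anywhere in $[1/b,1]$.

### Networks with a spectral gap

The networks of Theorem 1 have narrow bottlenecks. This is unavoidable, because a uniform spectral gap together with diverging girth forces $\phi=1$ above $1/b$ [11]. At fixed girth, however, the phenomenon also occurs among expanders.

**Theorem 4.** *Let $d\ge3$, $g\ge3$ and $1/b<p_-<p_+<1$. There are $\sigma>0$, depending on these parameters, and arbitrarily large connected $d$-regular twins $G,G'$ with girth at least $g$ and second adjacency eigenvalue at most $d-\sigma$, such that with probability tending to one*
$$S_{p_-}(G)\ge\tfrac12\theta(p_-)N,\qquad S_{p_+}(G')=O(\ln N).$$

## Discussion

Localization explains many observed failures of message passing [4], and subleading eigenvalues can correct some of them [7]. Our results show that these ideas cannot be developed into a predictor valid on all networks. For the spectra of Theorem 1, all that can be inferred about the limiting curve is that its ratio to the message-passing curve is nondecreasing and at most one.

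The cables show what information is missing. Walk counts between their ends record how many routes exist, but not whether an open cluster can switch from one route to another. A general theory of the second transition must use information of this kind, or restrict the class of networks.

These are asymptotic, worst-case statements. The examples are very large, we have not optimized their size, and they do not contradict the empirical success of spectral estimates. It remains open whether a similar classification holds for networks with a prescribed heavy-tailed degree distribution.

## Methods

### M1. Modules

Let $\theta_K(p)$ be the probability that the cluster of the root of the $d$-regular tree has at least $K$ nodes. Then $\theta_K\downarrow\theta$ as $K\to\infty$. In a $d$-regular network of girth greater than $2K$, the cluster of any given node has at least $K$ nodes with probability exactly $\theta_K(p)$. Ties between largest clusters are broken by a fixed rule.

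A network has *expansion* $\eta$ if at least $\eta|T|$ edges leave every set $T$ containing at most half of the nodes. We use two published facts.

**(F1)** For each $d\ge3$ there are $\eta>0$ and a sequence of $d$-regular networks with expansion $\eta$ and diverging girth. Indeed, a random $d$-regular network has expansion $\eta(d)$ with probability tending to one [16], and exceeds any fixed girth with probability bounded away from zero [17].

**(F2)** Along any such sequence, $S_p/N\to\theta(p)$ in probability for each $p\in(1/b,1)$ [11, Theorem 1].

**Lemma 1.** *Fix an even $k\ge2$, an integer $g$, a tolerance $\varepsilon>0$ and a finite set $\mathcal P\subset(1/b,1)$. There are connected networks $X$, called modules, with an arbitrarily large number $\nu$ of nodes and the following properties.*

1. *Exactly $k$ nodes, the ports, have degree $d-1$, and all others have degree $d$. The girth and the distances between ports are at least $g$. The diameter is at most $C_d\ln\nu$.*
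2. *The percolation configuration in $X$ determines a set of active ports. For each $p\in\mathcal P$, the ports are active independently, each with probability at least $\rho(p)$.*
3. *For each $p\in\mathcal P$, the module is good with probability at least $1-\varepsilon$. This means that its largest cluster has size within $\varepsilon\nu$ of $\theta(p)\nu$ and contains all active ports, and that the other clusters containing ports have at most $\varepsilon\nu$ nodes in total.*

*Proof.* Choose $K$ so that
$$k\sum_{p\in\mathcal P}(1-p)^{-k/2}\,[\theta_K(p)-\theta(p)]<\varepsilon/4 .$$
Let $Y$ be a sufficiently late member of the sequence in (F1), with $\nu$ nodes. Call a node *stray* if its cluster has at least $K$ nodes and is not the largest. By (F2), the expected fraction of stray nodes is $\theta_K(p)-\theta(p)+o(1)$.

Choose $k/2$ independent uniform edges of $Y$. By regularity and Markov's inequality, with probability at least $1/2$ the choice satisfies
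$$\sum_{p\in\mathcal P}(1-p)^{-k/2}\,\Pr{}_p(\text{some endpoint is stray})\le\varepsilon/2 .$$
With probability $1-o(1)$ the chosen edges are at mutual distance greater than $2K+g$. Fix a choice with both properties and delete these edges. This gives $X$, whose ports are their endpoints. The two ends of a deleted edge are also at distance greater than $2K+g$ in $X$, because $Y$ has large girth.

Call a port active if its cluster in $X$ has at least $K$ nodes. This depends only on the ball of radius $K$ around it. These balls are disjoint complete $b$-ary trees, which proves property 2.

Percolation on $X$ is percolation on $Y$ conditioned on the deleted edges being closed, an event of probability $(1-p)^{k/2}$. Hence no port is stray with probability at least $1-\varepsilon/2$, and the conclusion of (F2) holds for $X$. If no port is stray, the clusters of ports outside the largest cluster contain at most $kK\le\varepsilon\nu$ nodes. This proves property 3.

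It remains to check connectivity and the diameter. A set with $k/\eta\le|T|\le\nu/2$ has at least $\eta|T|/2$ outgoing edges in $X$. A smaller nonempty set induces a forest, and so has an outgoing edge, since all degrees are at least two. Balls therefore grow at each step, and grow by a factor of at least $1+\eta/(2d)$ between sizes $k/\eta$ and $\nu/2$. Thus $X$ is connected, with diameter at most $2k/\eta+O_d(\ln\nu)$. ∎

### M2. Cables

Fix integers $h,L\ge1$ and $t>h$. Put $w=b^h$ and $k=(d-2)b^{t-1}$, which is even. A cable is built in three steps.

*Strands.* Take $w$ paths $(y,0),(y,1),\dots,(y,L)$, indexed by $y\in\mathbb Z_w$. Make the nodes $(y,0)$ the leaves of one complete $b$-ary tree of height $h$, and the nodes $(y,L)$ the leaves of another. Each of the two roots has one additional *terminal edge*, whose other end will be a port of a module.

*Side trees.* Give each node $(y,i)$ a further $d-2$ children, each the root of a complete $b$-ary tree of height $t-1$. Number the $k$ leaves of the resulting side tree from left to right.

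*Beads.* For each $(y,i)$ take a copy $X_{y,i}$, called a bead, of one fixed module with $k$ ports. Each level $i$ is wired in one of two ways.

- At a *straight* level, leaf $j$ of the side tree of $(y,i)$ is identified with port $j$ of $X_{y,i}$.
- At a *mixed* level, it is identified with port $j$ of $X_{y+j,i}$, with addition modulo $w$.

In both cases every port is used once, and every node has degree $d$. The cable with *gap* $\ell\in\{1,\dots,L\}$ has levels $1,\dots,\ell-1$ straight and all other levels mixed. All these cables are connected, and we regard them as having the same node set, with each identified leaf labeled as a bead node.

Partition this node set into *cells*. Each generation of an end tree is a cell. Every other cell consists of the $w$ copies, at a fixed level $i$, of one strand node, one internal side-tree node or one bead node. Changing a level from straight to mixed only replaces some perfect matchings between cells by other perfect matchings. This gives the key property:

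**(Q)** The number of neighbors that a node has in a given cell depends only on the two cells involved, and not on the gap. The two roots are cells of size one.

In other words, the cables have a common equitable partition with the same quotient [18].

A cable is *crossed* if both terminal edges are open and its roots are joined by an open path inside it. Let $c_\ell(p)$ be the probability of this event, and set $\alpha(p)=p^4\rho(p)^6$.

**Lemma 2.** *Given $h$, $L\ge g$, $\varepsilon>0$ and a finite $\mathcal P\subset(1/b,1)$, one can choose $t$ and the bead so that, for every gap $\ell$, the cable has girth at least $g$ and*
$$c_\ell(p)\le wp^\ell\qquad(0\le p\le1),\tag{6}$$
$$c_\ell(p)\ge\alpha(p)-L\exp[-\alpha(p)\,wp^\ell]-\varepsilon\qquad(p\in\mathcal P).\tag{7}$$

*Proof.* Take the bead from Lemma 1 with parameter $g$. A cycle that uses a bead edge either stays in that bead or contains a path in it between two ports, so it has length at least $g$. Without the bead edges the side trees are pendant, so any other cycle contains two whole strands. This proves the girth bound.

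At a straight level, each side tree and its bead are attached to the rest of the cable only at $(y,i)$. A crossing must therefore use one of the $w$ paths $(y,0),\dots,(y,\ell)$ in full. This gives Eq. (6).

For Eq. (7), write $\rho=\rho(p)$. The bottom of each side tree contains $k/w$ disjoint complete subtrees of height $h$. Each has at most $2w$ edges, and at a mixed level its leaves are ports of all $w$ beads. Independently for each subtree, with probability at least $p^{2w}\rho^w$, all its edges are open and all its leaves are active.

Choose $t$ so large that, except with probability $\varepsilon/2$, every mixed level has such a subtree. Then choose the bead with tolerance $\varepsilon/[2w(L+1)]$. Except with total probability $\varepsilon$, all beads are good, and at each mixed level $i$ their largest clusters belong to one cluster $\mathcal K_i$.

Call $(y,i)$ *anchored* if it is joined to an active leaf within its side tree. This has probability at least $p\rho^2$. These events are independent, because they involve disjoint tree edges and distinct ports. Outside the exceptional event above, an anchored node at a mixed level $i$ lies in $\mathcal K_i$.

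Two successive mixed levels are at most $\ell$ apart. The probability that no strand is open between them and anchored at both ends is at most
$$\exp[-p^2\rho^4wp^\ell]\le\exp[-\alpha(p)wp^\ell].$$
There are at most $L$ such pairs of levels.

Finally, at each end of the cable, the terminal edge is open and the root reaches an anchored leaf of its end tree with probability at least $p\cdot\rho\cdot p\rho^2$. The two ends are independent, so both succeed with probability at least $\alpha(p)$. Subtracting the failure probabilities gives Eq. (7). ∎

### M3. Rearranging the cables

Let $\Gamma$ be a finite group, and let $\gamma_1,\dots,\gamma_J$ be non-identity elements, with repetitions allowed. For each $a\in\Gamma$ take a copy $X_a$ of a module with $2J$ ports. From now on, "module" refers to these copies and not to the beads.

In the *slot* $(a,j)$ place a cable running from port $2j-1$ of $X_a$ to port $2j$ of $X_{a\gamma_j}$. The cables differ only in their gaps. The slots with a fixed $j$ form a *dial* with *step* $\gamma_j$.

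The resulting network is simple and $d$-regular. A cycle contained in no single module or cable traverses a whole cable. Hence the girth is at least $g$ if modules and cables have girth at least $g$ and $L\ge g$.

**Lemma 3.** *Permuting the cables within each dial produces a twin network. Moreover, $F(\mathbf A,\mathbf D)e_i=F(\mathbf A',\mathbf D)e_i$ for every polynomial $F$ and every module node $i$, where $e_i$ is the coordinate vector. These statements hold with any fixed graph with $2J$ marked ports in place of the module.*

*Proof.* Treat each module node as a cell of size one. Let $U$ be the space of vectors that are constant on cells, and let $W=U^\perp$. By (Q), the matrices $\mathbf A$ and $\mathbf A'$ preserve $U$ and agree on it. The matrix $\mathbf D$ also preserves $U$. All three are symmetric, so they preserve $W$.

The space $W$ is the direct sum, over slots, of the spaces of vectors supported in that slot and summing to zero on each cell. Such a vector vanishes at the two roots. The adjacency matrix therefore acts on it as the adjacency matrix of its own cable.

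Let $\pi$ fix the module nodes and carry each cable to its new slot, and let $\mathbf\Pi$ be its permutation matrix. We have shown that
$$\mathbf A'=\mathbf A\ \text{ on }U,\qquad \mathbf A'\mathbf\Pi=\mathbf\Pi\mathbf A\ \text{ on }W.\tag{8}$$
In addition, $\mathbf\Pi$ preserves $W$ and commutes with $\mathbf D$.

The matrix $\mathbf M$ preserves $U\oplus U$ and $W\oplus W$. Choose a complex Jordan basis on each space. Keeping the first basis and relabeling the second by $\pi$ gives a Jordan basis for $\mathbf M'$. This is (T1). The statement about module nodes follows because $e_i\in U$ for such nodes.

For (T2), decompose $e_i=u_i+z_i$ with $u_i\in U$ and $z_i\in W$. Here $u_i$ is the indicator of the cell of $i$ divided by its size. Then
$$F(\mathbf A,\mathbf D)_{ii}=u_i\cdot F(\mathbf A,\mathbf D)u_i+z_i\cdot F(\mathbf A,\mathbf D)z_i .$$
Since $\mathbf\Pi z_i=z_{\pi(i)}$, Eq. (8) shows that the second term is unchanged on passing to $\mathbf A'$ and $\pi(i)$.

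By (Q), the first term can be computed in the reference network in which all cables have gap $1$. Left multiplication by $\Gamma$ acts on that network by automorphisms, and is transitive on the slots of each dial. One of these automorphisms sends the cell of $i$ to the cell of $\pi(i)$. The first term is therefore unchanged too. ∎

### M4. Proof of Theorem 1

*Choice of parameters.* For $n\ge6$ set
$$p_s=\frac1b+\Big(1-\frac1b\Big)\frac{s}{n+1}\qquad(0\le s\le n+1),$$
and let $\mathcal P=\{p_1,\dots,p_n\}$ and $\alpha=\alpha(p_1)$. Choose an integer $R$, and then define $J$ and $\delta$, by
$$[1-\rho(p_1)^2\alpha/2]^R\le n^{-2},\qquad J=n^2R+n-1,\qquad\delta=n^{-3}J^{-2}.$$

For $1\le r\le n+1$ put $\bar p_r=(p_{r-1}+p_r)/2$. A cable has *grade* $r$ if its gap is $\ell_r=\lceil\ln w/\ln(1/\bar p_r)\rceil$. We take $L=\ell_{n+1}$.

As $h\to\infty$, the length $L$ grows linearly in $h$, while $wp_{r-1}^{\ell_r}$ decays exponentially and $wp_r^{\ell_r}$ grows exponentially. For large $h$, Lemma 2 with $\varepsilon=\alpha/4$ and $g=n$ therefore gives
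$$c_{\ell_r}(p)\le\delta\ \ \text{for }p\le p_{r-1},\qquad c_{\ell_r}(p)\ge\alpha/2\ \ \text{for }p\ge p_r\text{ and }r\le n.\tag{9}$$
Cables of grade $n+1$ are called *dead*, and the others *live*.

Take $\Gamma=\mathbb Z_n$. For each $r\le n$ use $nR$ dials of step $1$, each holding one cable of grade $r$ and $n-1$ dead cables. Add one dial of dead cables for each step $1,\dots,n-1$. This makes $J$ dials. Let $N_c$ be the total number of nodes in cables.

Finally, take the module from Lemma 1 with $2J$ ports, $g=n$, tolerance $n^{-2}$, and $\nu$ so large that $N_c\le\ln\nu$. Then $N=n\nu+N_c$. The family $\mathcal F_n$ consists of all networks obtained by permuting cables within dials.

*Part (a).* Any two modules are joined by a cable, so the diameter is $O(N_c+\ln\nu)=O(\ln N)$. The other assertions follow from Method M3.

*Programming the network.* Number the modules $1,\dots,n$. *Link* $a$ consists of the slots of step $1$ from module $a$ to module $a+1$ modulo $n$.

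Given grades $r_1,\dots,r_{n-2}$, arrange the dials so that each link $a\le n-2$ has $R$ cables of grade $r_a$ and otherwise only dead cables. Put all unused live cables on link $n$. Link $n-1$ then has only dead cables.

Fix $1\le s\le n$ and percolate at $p_s$. Each of the following statements fails with probability at most $1/n$.

- All modules are good.
- No cable of grade greater than $s$ is crossed.
- Every link $a\le n-2$ with $r_a\le s$ has a crossed cable whose two ports are active.

The first follows from Lemma 1 and the second from Eq. (9). For the third, the $R$ cables on a link use distinct ports, so they succeed independently, each with probability at least $\rho(p_1)^2\alpha/2$.

The links with $r_a\le s$ divide modules $1,\dots,n-1$ into maximal connected *runs*. When the three statements hold, the largest clusters of the modules in a run merge. The resulting cluster reaches no other run. Its remaining nodes lie in cables, in module $n$, or in the small clusters containing ports, and there are $O(N/n)$ such nodes in all.

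Thus, with probability at least $1-3/n$, each run of $\lambda$ modules produces one cluster of size
$$\big[\theta(p_s)\lambda/n+O(1/n)\big]N,\tag{10}$$
and every other cluster has size $O(N/n)$. The implied constants are absolute.

*Part (b).* Let $r_a$ be the least $r\le n$ with $\phi(p_r)\ge a/n$, or $n+1$ if there is none. Then $r_a\le s$ exactly when $a\le n\phi(p_s)$. The longest run has $n\phi(p_s)+O(1)$ modules, so
$$S_{p_s}/N=\phi(p_s)\theta(p_s)+O(1/n)$$
with probability at least $1-3/n$.

Couple all values of $p$ by giving the edges independent uniform labels and opening those with label at most $p$. Then $S_p$ is nondecreasing in $p$. Comparison with the two neighboring grid points proves Eq. (4) for $1/b<p<1$. For $p\le1/b$, use $S_p\le S_{p_1}$ and $\theta(p_1)\to0$.

*Part (c).* Choose $r=r(n)\in\{2,\dots,n-1\}$ with $p_r\to\tau$. Give grade $r+1$ to link $\lfloor n/2\rfloor$, and grade $r$ to the other links $a\le n-2$. Equation (10) and monotonicity give the stated limits of $S_p/N$.

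To locate the maximum of $\chi_2$, assume first that $1/b<\tau<1$. We consider three ranges of $p$.

For $p\ge p_{r+1}$, comparison with grid points shows that $S_p/N-\theta(p)\to0$ in probability, uniformly in $p$. Above $p_n$ we use $S_p\le N$ and $\theta(p_n)\to1$. The variance of $S_p$ is therefore $o(N^2)$, while its mean is of order $N$. Hence $\chi_2=o(N)$ uniformly in this range.

For $p\le p_{r-1}$, let $\mathcal D$ be the event that some cable outside link $n$ is crossed. By Eq. (9), $\Pr(\mathcal D)\le nJ\delta$. Let $S^*\le S_p$ be the size of the largest cluster formed by module edges alone. It is independent of $\mathcal D$. There are $2nJ$ ports, so $S_p\le2nJS^*+N_c$. If $S_p>3N/n$, then $\mathcal D$ occurs and $S_p\ge2N_c$, which gives $S_p\le4nJS^*$. Consequently
$$\langle S_p^2\rangle\le\frac{3N}{n}\langle S_p\rangle+N\cdot4nJ\,\langle S^*\rangle\,nJ\delta\le\frac{7N}{n}\langle S_p\rangle .\tag{11}$$
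Again $\chi_2=o(N)$ uniformly.

Now consider $p\in[p_r,p_{r+1}]$ in the monotone coupling. With probability tending to one, at $p_r$ there are two clusters of size $[\theta(\tau)/2+o(1)]N$. At $p_{r+1}$ there is one cluster of size $[\theta(\tau)+o(1)]N$, and all others have size $o(N)$, so it contains both. At intermediate $p$, the ratio $S_p/N$ is therefore within $o(1)$ of either $\theta(\tau)/2$ or $\theta(\tau)$.

By continuity, some $p$ in this interval has $\langle S_p\rangle=\frac34\theta(\tau)N$. There each of the two values has probability $1/2+o(1)$, and
$$\chi_2(p)=[\theta(\tau)/12+o(1)]N .$$
For large $n$, all global maximizers thus lie in $[p_{r-1},p_{r+1}]$.

For $\tau=1/b$ or $\tau=1$, take interior values that approach $\tau$ sufficiently slowly with $n$. This diagonal choice is allowed because $\mathcal F_n$ does not depend on $\tau$. ∎

### M5. Proof of Theorem 2

The proof combines sprinkling, as in Ref. [10], with a double count. It is similar in spirit to the monotonicity of uniqueness on infinite graphs [19].

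Use the monotone coupling, and fix $q'\in(p,q)$ and $\xi>0$. Let $\Lambda_t$ be the set of nodes whose cluster at parameter $t$ has at least $K$ nodes. Let $\mathbf P$ be the matrix that averages a vector over the sphere of radius $r$ around each node. When the girth exceeds $2r$, all these spheres have $db^{r-1}$ nodes, so $\mathbf P$ is symmetric and stochastic. We choose $r$ first, then $K$, and then the girth.

*Step 1: large clusters have the tree density around most nodes.* We claim that for suitable $r$ and $K_0$, every $K\ge K_0$ and sufficiently large girth,
$$\big\langle\|\mathbf P\mathbf 1_{\Lambda_t}-\theta(t)\mathbf 1\|_1\big\rangle\le\xi N,\qquad t\in\{p,q'\}.\tag{12}$$

Choose $K_0$ with $\theta_{K_0}(t)-\theta(t)\le\xi/3$ for both values of $t$. For $K=K_0$, the event $i\in\Lambda_t$ is independent of the corresponding events at nodes farther than $2K_0$ from $i$. Each component of $\mathbf P\mathbf 1_{\Lambda_t}$ therefore has mean $\theta_{K_0}(t)$ and variance at most $d^{2K_0+1}/(db^{r-1})$. Choose $r$ to make this variance at most $(\xi/3)^2$.

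Raising the cutoff from $K_0$ to $K$ removes on average at most $\xi N/3$ nodes from $\Lambda_t$. Since $\mathbf P$ does not increase the $\ell^1$ norm, the three errors add up to Eq. (12).

*Step 2: nearby large clusters are absorbed.* Let $\mathcal C$ be the largest cluster at $p$, and let $\mathcal C'$ be the cluster containing it at $q$. Let $V$ be the set of nodes within distance $r$ of $\mathcal C$. We claim that for large $K$,
$$\big\langle|(\Lambda_{q'}\cap V)\setminus\mathcal C'|\big\rangle\le2\xi N.\tag{13}$$

Condition on the configurations at $p$ and $q'$. The edges closed at $q'$ are open at $q$ independently, each with probability at least $q-q'$.

Consider the clusters $Q$ at $q'$ with $|Q|\ge K$. Those with $|Q\cap V|<\xi|Q|$ contribute at most $\xi N$ in total. For any other $Q$, the set $Q\cap V$ contains at least $\xi K/d^{2r+1}$ nodes at mutual distance greater than $2r$. Shortest paths from these nodes to $\mathcal C$ are disjoint and have length at most $r$. The conditional probability that $Q\not\subset\mathcal C'$ is thus at most
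$$\exp[-(q-q')^r\,\xi K/d^{2r+1}],$$
which is below $\xi$ for large $K$. Summing over $Q$ gives Eq. (13).

*Step 3: double counting.* Let $\Delta_p$ and $\Delta_{q'}$ be the random norms in Eq. (12), and let $\Delta$ be the random cardinality in Eq. (13). The vector $f=\mathbf P\mathbf 1_{\mathcal C}$ takes values in $[0,1]$, is supported in $V$ and has sum $|\mathcal C|$. If $|\mathcal C|\ge K$, then $f\le\mathbf P\mathbf 1_{\Lambda_p}$ componentwise; otherwise $f$ has sum less than $K$. Using the symmetry of $\mathbf P$, we obtain
$$\begin{aligned}\theta(q')|\mathcal C|&\le\mathbf 1_{\mathcal C}\cdot\mathbf P\mathbf 1_{\Lambda_{q'}}+\Delta_{q'}=f\cdot\mathbf 1_{\Lambda_{q'}}+\Delta_{q'}\\&\le f\cdot\mathbf 1_{\mathcal C'}+\Delta+\Delta_{q'}\\&\le\theta(p)|\mathcal C'|+\Delta_p+K+\Delta+\Delta_{q'}.\end{aligned}$$

Since $N$ is at least the girth, we may assume $K\le\xi N$. Averaging gives
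$$\theta(q')\langle S_p\rangle\le\theta(p)\langle S_q\rangle+5\xi N .$$
By continuity of $\theta$, taking $q'$ close to $q$ and $\xi$ small proves Eq. (5).

Finally, for any $p$ we have $\langle S_p\rangle\le K+\theta_K(p)N$ once the girth exceeds $2K$. Any limit of $\langle S_p\rangle/N$ is therefore at most $\theta(p)$. By Eq. (5), its ratio to $\theta$ is nondecreasing on $(1/b,1]$. Define $\phi$ to be this ratio there, and zero on $[0,1/b]$. ∎

### M6. Proof of Theorem 3

Repeat Method M4 with modules that have two additional ports. Join each of these ports by an edge to a fixed node of its own copy of $Z$. Lemma 3 applies with the two copies regarded as part of the module, so the networks in each family are twins.

In the percolation estimates, count the nodes of these copies in $N_c$, and again require $N_c\le\ln\nu$. Each copy is attached by a single edge, so it creates no connection between other nodes. The proofs of (b) and (c) are unchanged, apart from the numerical constant in Eq. (11).

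The network is connected, has minimum degree at least two and is not a cycle. Hence $\mathbf B$ is irreducible [20], and $\mu=\mu_M$ is a simple eigenvalue of $\mathbf B$. The NB matrix of $Z$ is a principal submatrix of $\mathbf B$, so $\mu\ge\mu_M(Z)>b$. By Eq. (1), $\mu$ is also a simple eigenvalue of $\mathbf M$. Its eigenvector is $(x,x/\mu)$, where $x$ is the positive NBC vector.

Averaging over cells commutes with $\mathbf A$ and $\mathbf D$ and does not annihilate $x$. Simplicity therefore forces $x\in U$, and Eq. (8) shows that all members of the family have the same NBC.

The vector $x$ satisfies $(\mu^2-\mu\mathbf A+\mathbf D-\mathbf I)x=0$. Let $x_Z$ be its restriction to the copies of $Z$, and $x_O$ its restriction to the other nodes. Then
$$(\mu^2+b-\mu\mathbf A_{OO})\,x_O=\mu\mathbf A_{OZ}\,x_Z .$$
Here $\|\mathbf A_{OO}\|\le d$, and $\|\mathbf A_{OZ}\|\le1$ because the attaching edges form a matching. Since $\mu^2+b-\mu d=(\mu-1)(\mu-b)$,
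$$\|x_O\|_2\le\frac{\mu}{(\mu-1)(\mu-b)}\,\|x_Z\|_2 .$$
The coefficient decreases with $\mu$, so it is at most its value at $\mu_M(Z)$. The $2n|Z|\le\ln N$ nodes in the copies of $Z$ thus carry a fixed positive fraction of $\sum_ix_i^2$. The Cauchy–Schwarz inequality gives $Y_4\ge c/\ln N$. ∎

### M7. Proof of Theorem 4

Let $\Gamma$ run through the groups $\mathrm{SL}_2$ over large prime fields, generated by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Their Cayley graphs $H$ are $4$-regular and have a common expansion $\eta_0>0$ [21].

*Construction.* Put $\beta=\eta_0/32$ and $\alpha=\alpha(p_-)$. Choose $R$ with $[1-\rho(p_-)^2\alpha/2]^R\le\beta/2$. Use $17R$ dials for each generator, so that $J=34R$, and put $\delta=1/(12J)$.

Live cables now have gap $1$. Dead cables have gap $L$, the least integer with $L\ge g$ and $wp_+^L\le\delta$. Since $L=O(h)$, Lemma 2 with large $h$ gives $c_1(p_-)\ge\alpha/2$ and $c_L(p_+)\le\delta$.

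Choose the module with girth at least $g$, with $\mathcal P=\{p_-\}$, and with tolerance $\min\{\beta/4,\theta(p_-)/10\}$. Take it large enough that the modules contain at least $9/10$ of all nodes. None of these choices depends on $\Gamma$.

A ball of radius two in $H$ has at most $17$ nodes. There is thus a set $I\subset\Gamma$ with $|I|\ge|\Gamma|/17$ whose elements are at mutual distance at least three. Each dial receives $|I|$ live cables, placed as follows.

- For $G$, cover $\Gamma$ by $17$ sets of size $|I|$. Use each set as the live positions in $R$ dials of each generator. Every edge of $H$ then carries at least $R$ live cables.
- For $G'$, use $I$ as the live positions in every dial.

By Method M3, $G$ and $G'$ are $d$-regular twins of girth at least $g$.

*Spectral gap.* Divide the network into connected pieces of equal, fixed size, each consisting of a module $X_a$ and the cables in the slots $(a,j)$. Pieces that are adjacent in $H$ are joined by an edge.

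Suppose that a set $T$ with $|T|\le N/2$ meets $m_1$ pieces partially and contains $m_2$ pieces entirely. Then $m_2\le|\Gamma|/2$, and at least $\max\{m_1,\eta_0m_2-4m_1\}$ edges leave $T$. This is at least a fixed positive multiple of $|T|$. Cheeger's inequality gives the gap $\sigma$.

*Percolation on $G$ at $p_-$.* Call an edge of $H$ *bad* unless both of its modules are good and one of its live cables is crossed with both ports active. An edge is bad with probability at most $\beta$, and edges with no common endpoint are bad independently. By Chebyshev's inequality, with probability tending to one at most $4\beta|\Gamma|=\eta_0|\Gamma|/8$ edges are bad.

Delete the bad edges. By expansion, the components with at most $|\Gamma|/2$ nodes contain at most $|\Gamma|/4$ nodes in total. The largest clusters of at least $3|\Gamma|/4$ good modules therefore merge, and
$$S_{p_-}(G)\ge\tfrac34\left(\tfrac9{10}\right)^2\theta(p_-)N\ge\tfrac12\theta(p_-)N .$$

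*Percolation on $G'$ at $p_+$.* By the choice of $I$, the live cables join the modules into disjoint blocks of at most three. Each block meets at most $6J$ dead cables, which are crossed independently with probability at most $\delta$.

The exploration of blocks through crossed dead cables is dominated by a branching process with $\mathrm{Binomial}(6J,\delta)$ offspring, whose mean is $1/2$. Its total size has an exponential tail. By a union bound, with probability tending to one every cluster meets $O(\ln N)$ blocks. Blocks and their incident cables have bounded size, so $S_{p_+}(G')=O(\ln N)$. ∎
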